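# A Short Proof of the Optimal $p$-Cyclic SOR Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadjidimos and Plemmons determined the optimal relaxation factor of the Successive Overrelaxation (SOR) method for consistent, possibly singular, linear systems in consistently ordered block $p$-cyclic form. Their hypotheses on the block Jacobi matrix $J_p$ are that $\operatorname{index}(I-J_p)\le 1$, and that the eigenvalues of $J_p^p$ other than $1$ are real, with extreme values $-\alpha^p$ and $\beta^p$, where $0\le\alpha<p/(p-2)$ and $0\le\beta<1$. Their proof rests on the optimality theorem for nonsingular systems. We give a short, self-contained proof that covers singular and nonsingular systems together. It uses two elementary facts about real trinomials. One gives the convergence factor at the proposed parameter, and the other shows that every other real parameter is worse.

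## 1 Introduction

Block SOR is a standard iterative method for large sparse systems, and its best parameter can often be found exactly when the blocks are arranged cyclically. Let $Ax=b$ be a consistent real system with

$$
A=\begin{pmatrix}
A_1&&&B_1\\
B_2&A_2&&\\
&\ddots&\ddots&\\
&&B_p&A_p
\end{pmatrix},\qquad p\ge2, \tag{1.1}
$$

where the $A_i$ are square and nonsingular. Write $A=D-L-U$, with $D$ block diagonal and $L$, $U$ strictly lower and upper block triangular. For real $\omega\ne0$, the Jacobi and SOR iteration matrices are

$$
J_p=D^{-1}(L+U),\qquad \mathcal L_\omega=(D-\omega L)^{-1}[(1-\omega)D+\omega U]. \tag{1.2}
$$

For a square matrix $T$, put

$$
\gamma(T)=\max\{|\lambda|:\lambda\in\sigma(T),\ \lambda\ne1\}.
$$

The condition $\operatorname{index}(I-T)\le1$ says that the algebraic and geometric multiplicities of $1$ as an eigenvalue of $T$ are equal, possibly both zero. By the Jordan form, SOR converges from every starting vector iff $\gamma(\mathcal L_\omega)<1$ and $\operatorname{index}(I-\mathcal L_\omega)\le1$ (see [2]). The optimal relaxation factor is the one that minimizes the convergence factor $\gamma(\mathcal L_\omega)$. Singular systems of the form (1.1) arise in computing stationary distributions of periodic Markov chains.

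For nonsingular $A$ with $\sigma(J_p^p)\subset[0,1)$, the optimum was found by Young [12] for $p=2$ and by Varga [10] for general $p$. Wild and Niethammer [11] treated spectra of one sign by means of hypocycloids. The result for real spectra containing both signs is due to Eiermann, Niethammer and Ruttan [3]; see also Galanis and Hadjidimos [4]. The related problem of finding all $\omega$ that give convergence was studied with the Schur–Cohn algorithm by Hadjidimos, Li and Varga [6]. Exact stability regions for the underlying trinomials are given in [8] and [1].

Hadjidimos [5] solved the singular problem for nonnegative $\sigma(J_p^p)$, and Hadjidimos and Plemmons [7, Theorem 2.1] extended this to both signs. Their proof quotes the nonsingular optimum from [3, 4] and an index lemma from [5]. It then bounds the additional eigenvalues caused by singularity, using a deflated polynomial, a double sum of binomial terms and an auxiliary minimization.

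Our aim is to prove the whole theorem, including the quoted ingredients, directly. The main simplification is that optimality requires no description of a stability region. Any $\omega$ that does as well as the proposed one satisfies two *linear* inequalities, and these have only one common solution. In the other direction, one factorization bounds both the ordinary eigenvalues and those caused by singularity.

The lemmas and the theorem are stated in §2. In §3 we obtain, as a by-product, the theorem of [7] on the index after repartitioning. The proofs are in the Appendix. We do not treat the choice of the best repartitioning or the extended SOR method, which are also discussed in [7].

## 2 The Optimum in the General $p$-Cyclic Case

We begin with the linear algebra. For scalars $t_1,\dots,t_p$, let $J(t_1,\dots,t_p)$ be the matrix obtained from $J_p$ by multiplying its $i$th block row by $t_i$.

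**Lemma 2.1:** *Let $A$ have the form (1.1), and let $\omega\neq0$.*

(a) *If $t_1\cdots t_p=u^p\ne0$, then $J(t_1,\dots,t_p)$ is similar to $uJ_p$.*

(b) *With $\mu$ running over the eigenvalues of $J_p$, counted with multiplicity,*

$$
\det(z^pI-\mathcal L_\omega)=\prod_\mu\,(z^p-\omega\mu z^{p-1}+\omega-1). \tag{2.1}
$$

(c) *If $\operatorname{index}(I-J_p)\le1$ and $\omega\ne p/(p-1)$, then $\operatorname{index}(I-\mathcal L_\omega)\le1$.*

**Note:** Parts (a) and (b) are the classical scaling argument and eigenvalue relation of Young and Varga [12, 10]. Part (c) is the index lemma of [5, 7]. All three are proved below.

The next two lemmas concern a radius $r>0$ and a trinomial

$$
g(z)=z^p-sz^{p-1}+t,\qquad s,t\in\mathbb R .
$$

Throughout, $\kappa=(p-2)/p$.

**Lemma 2.2:** *Let $s\ge0$ and $(p-1)|t|\le r^p$. If $g$ has a zero $w$ with $|w|>r$, then all its other zeros lie in $|z|<r$, and $g(r)<0$.*

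**Lemma 2.3:** *If all zeros of $g$ lie in $|z|\le r$, then*

$$
r^p-sr^{p-1}+t\ge0\qquad\text{and}\qquad r^p-\kappa sr^{p-1}-t\ge0. \tag{2.2}
$$

**Note:** Both lemmas come from familiar ideas. Lemma 2.2 expresses the univalence of $z+tz^{1-p}$ outside a disk, which also underlies the hypocycloid method [11, 3]. Lemma 2.3 is an instance of the logarithmic derivative estimate used in Turán's inequality [9]. The contribution here is to use them in place of the geometric analysis and the estimates of [7].

We can now state the theorem of Hadjidimos and Plemmons. For $p=2$, read $p/(p-2)$ as $\infty$.

**Theorem 2.1:** *Let $A$, singular or not, have the form (1.1). Suppose that $\operatorname{index}(I-J_p)\le1$ and*

$$
\{-\alpha^p,\beta^p\}\subset\sigma(J_p^p)\subset[-\alpha^p,\beta^p]\cup\{1\},\qquad
0\le\alpha<\frac p{p-2},\quad 0\le\beta<1. \tag{2.3}
$$

*Put*

$$
\alpha_p=\max\{\alpha,\kappa\beta\},\qquad \beta_p=\max\{\beta,\kappa\alpha\}. \tag{2.4}
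$$

*Then $\gamma(\mathcal L_\omega)$ attains its minimum $\gamma_p$ over the real $\omega\ne0$ at exactly one point $\omega_p$, and SOR converges for $\omega=\omega_p$.*

*If $\alpha=\beta$, then $\omega_p=1$ and $\gamma_p=\beta^p$. Otherwise, $\omega_p$ is the unique root of*

$$
\left(\frac{\alpha_p+\beta_p}{2}\,\omega\right)^p=\frac{\beta_p+\alpha_p}{\beta_p-\alpha_p}\,(\omega-1) \tag{2.5}
$$

*strictly between $1$ and $1+\dfrac{\beta_p-\alpha_p}{\beta_p+\alpha_p}$, and $\gamma_p$ is the common value of the two sides of (2.5) at this root.*

**Note:** Formula (2.4) combines the three usual regimes. The pair $(\alpha_p,\beta_p)$ is $(\kappa\beta,\beta)$ if $\alpha\le\kappa\beta$, it is $(\alpha,\kappa\alpha)$ if $\beta\le\kappa\alpha$, and it is $(\alpha,\beta)$ otherwise. The proof does not need to separate them, and the second inequality in (2.2) accounts for the constant $\kappa$. For nonsingular $A$, $\gamma(\mathcal L_\omega)$ is the spectral radius, so the nonsingular theorem quoted in [7, Lemma 2.1] is included.

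## 3 Cyclic Repartitioning

Merging consecutive blocks of (1.1) into $q$ groups, $2\le q<p$, puts $A$ in the same form with $q$ in place of $p$. Let $J_q$ be the resulting Jacobi matrix. To apply Theorem 2.1 to the new partition, one needs to know that the index hypothesis is preserved. This is Theorem 3.1 of [7], obtained there by constructing eigenvectors. It also follows from Lemma 2.1(a).

**Theorem 3.1:** *For every such repartitioning,*

$$
\det(I-z^pJ_q)=\det(I-z^qJ_p). \tag{3.1}
$$

*Moreover, $1$ has the same algebraic multiplicity, and the same geometric multiplicity, for $J_q$ as for $J_p$. In particular, $\operatorname{index}(I-J_p)=1$ implies $\operatorname{index}(I-J_q)=1$.*

## 4 Appendix

### Proof of Lemma 2.1

(a) Let $S=\operatorname{diag}(d_1I,\dots,d_pI)$, where $d_i=t_1\cdots t_i/u^i$. Since $d_0=d_p=1$ and $ud_i/d_{i-1}=t_i$, we have $S(uJ_p)S^{-1}=J(t_1,\dots,t_p)$.

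(b) By (1.2),

$$
(I-\omega D^{-1}L)(z^pI-\mathcal L_\omega)=(z^p+\omega-1)I-\omega J(1,z^p,\dots,z^p).
$$

The first factor has determinant $1$. For $z\ne0$, the last matrix $J(1,z^p,\dots,z^p)$ is similar to $z^{p-1}J_p$ by (a). Taking determinants gives (2.1) for $z\ne0$, and hence for all $z$.

(c) At $z=1$, the factor belonging to $\mu$ in (2.1) equals $\omega(1-\mu)$. It vanishes only if $\mu=1$, and then its derivative is $p-(p-1)\omega\ne0$. Comparing orders of vanishing at $z=1$ shows that $1$ has the same algebraic multiplicity for $\mathcal L_\omega$ and $J_p$. The geometric multiplicities agree as well, since $I-\mathcal L_\omega=\omega(D-\omega L)^{-1}A$ and $I-J_p=D^{-1}A$ have the same kernel. $\square$

### Proof of Lemma 2.2

Since $g(w)=0$, we have $s=w(1+tw^{-p})$. Substituting this in $g$ gives, for $z\neq 0$,

$$
g(z)=z^{p-1}(z-w)\,Q(z),\qquad Q(z)=1-t\sum_{k=1}^{p-1}z^{-k}w^{k-p}.
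$$

For $|z|\ge r$, each term of the sum has modulus less than $r^{-p}$, so $|Q(z)-1|<1$. Thus $w$ is the only zero of $g$ in $|z|\ge r$. As $\bar w$ is also a zero, $w$ is real. It is positive because $s\ge0$ and $1+tw^{-p}>0$. Hence $w>r$ and $Q(r)>0$, which gives $g(r)<0$. $\square$

### Proof of Lemma 2.3

Let $z_1,\dots,z_p$ be the zeros of $g$, and let $y>r$. Then $g(y)>0$, and

$$
\frac{p\,(y^p-\kappa sy^{p-1}-t)}{g(y)}
=\frac{2yg'(y)}{g(y)}-p
=\sum_{j=1}^p\operatorname{Re}\frac{y+z_j}{y-z_j}
=\sum_{j=1}^p\frac{y^2-|z_j|^2}{|y-z_j|^2}>0.
$$

So both the denominator and the numerator on the left are positive. Letting $y\downarrow r$ gives (2.2). $\square$

### Proof of Theorem 2.1

*Reduction to real trinomials.* For $x\ge0$, put

$$
g_x^\pm(z)=z^p-\omega xz^{p-1}\pm(\omega-1).
$$

If $\mu^p=\pm x^p$, write $\mu=\theta x$ with $\theta^p=\pm1$. Replacing $z$ by $\theta z$ turns the factor belonging to $\mu$ in (2.1) into $\pm g_x^\pm(z)$. Therefore, with matching signs,

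$$
\sigma(\mathcal L_\omega)=\{\pm z^p:\ g_x^\pm(z)=0,\ \ x\ge0,\ \ \pm x^p\in\sigma(J_p^p)\}. \tag{4.1}
$$

Only $g_1^+$ can contribute the eigenvalue $1$. Indeed, if $\pm z^p=1$, then $g_x^\pm(z)=\omega z^{p-1}(z-x)$, which vanishes only when $z=x=1$ and the sign is $+$.

If $\alpha=\beta=0$, then (4.1) gives $\gamma(\mathcal L_\omega)\ge|1-\omega|$ and $\gamma(\mathcal L_1)=0$, and Lemma 2.1(c) completes the proof. Assume from now on that $\alpha+\beta>0$.

*The candidate.* Put

$$
m=\frac{\alpha_p+\beta_p}2,\qquad c=\frac{\beta_p-\alpha_p}{\beta_p+\alpha_p},
$$

so that $\beta_p=m(1+c)$ and $\alpha_p=m(1-c)$. By (2.3) and (2.4), we have $\beta_p<1$, $\alpha_p\ge\kappa\beta_p$ and $\beta_p\ge\kappa\alpha_p$. Hence

$$
|c|\le\frac{1-\kappa}{1+\kappa}=\frac1{p-1}. \tag{4.2}
$$

The function $m(1+cy^p)-y$ is convex or concave on $[0,1]$. It equals $m>0$ at $y=0$ and $\beta_p-1<0$ at $y=1$, so it has exactly one zero $r\in(0,1)$. Define

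$$
\omega_*=r/m=1+cr^p. \tag{4.3}
$$

If $\alpha=\beta$, then $c=0$, $\omega_*=1$ and $r=\beta$. Otherwise $c\ne0$, and (2.5) reads $\omega=1+c(m\omega)^p$. The substitution $y=m\omega$ shows that $\omega_*$ is its only root strictly between $1$ and $1+c$, and that both sides of (2.5) equal $r^p$ there. It remains to prove that $\omega_*$ gives convergence with factor $r^p$, and that every other $\omega$ is worse.

The numbers $g^+_{\beta_p}(r)$ and $g^-_{\alpha_p}(r)$ are affine functions of $\omega$. Both vanish at $\omega_*$, because $\omega_*\beta_p=r(1+c)$, $\omega_*\alpha_p=r(1-c)$ and $\omega_*-1=cr^p$. Thus, for every $\omega$,

$$
g^+_{\beta_p}(r)=(1-\beta_pr^{p-1})(\omega-\omega_*),\qquad
g^-_{\alpha_p}(r)=(1+\alpha_pr^{p-1})(\omega_*-\omega). \tag{4.4}
$$

The first factor in each product is positive.

*Convergence at $\omega_*$.* Let $\omega=\omega_*$. By (4.2) and (4.3), Lemma 2.2 applies to every $g_x^\pm$. Since $g_x^\pm(r)$ decreases in $x$, (4.4) gives

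$$
g_x^+(r)\ge0\quad(0\le x\le\beta),\qquad g_x^-(r)\ge0\quad(0\le x\le\alpha).
$$

By the lemma, all zeros of these trinomials lie in $|z|\le r$. The only other trinomial that can occur in (4.1) is $g_1^+$. It has the zero $1>r$, so by the same lemma its other zeros lie in $|z|<r$. Hence $\gamma(\mathcal L_{\omega_*})\le r^p$.

At least one of $\beta_p=\beta$ and $\alpha_p=\alpha$ holds. By (4.4) and (4.1), $r^p$ or $-r^p$ is therefore an eigenvalue, and so $\gamma(\mathcal L_{\omega_*})=r^p<1$. Finally, $0<\omega_*<p/(p-1)$ by (4.2) and (4.3), so SOR converges by Lemma 2.1(c).

*Optimality and uniqueness.* Let $\omega\ne0$ be any real number with $\gamma(\mathcal L_\omega)\le r^p$. The trinomials $g_\beta^+$ and $g_\alpha^-$ both occur in (4.1), and neither contributes the eigenvalue $1$. All their zeros therefore lie in $|z|\le r$. Applying Lemma 2.3 to each gives

$$
g_\beta^+(r)\ge0,\qquad g_{\kappa\beta}^-(r)\ge0,\qquad g_\alpha^-(r)\ge0,\qquad g_{\kappa\alpha}^+(r)\ge0.
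$$

By (2.4), this list contains both $g^+_{\beta_p}(r)\ge0$ and $g^-_{\alpha_p}(r)\ge0$. By (4.4), the former says $\omega\ge\omega_*$ and the latter says $\omega\le\omega_*$. Hence $\omega=\omega_*$. $\square$

### Proof of Theorem 3.1

Let $D_q$ be the block diagonal part of $A$ in the new partition. In the old partition it is block lower triangular with diagonal blocks $A_i$, so $\det D_q=\det D$. Exactly $q$ of the blocks $B_i$ lie outside $D_q$. Put $t_i=z^p$ for these indices and $t_i=1$ for the others. Then

$$
D_q(I-z^pJ_q)=D_q+z^p(A-D_q)=D\,\bigl(I-J(t_1,\dots,t_p)\bigr).
$$

Since $t_1\cdots t_p=(z^q)^p$, Lemma 2.1(a) gives (3.1) for $z\neq0$, and hence for all $z$. Comparing orders of vanishing at $z=1$ shows that the algebraic multiplicities agree. Both geometric multiplicities equal $\dim\ker A$. $\square$
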